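# Spurious Convergence and Iteration Counts for the Block Diagonal Parareal Preconditioner

Claude

*Autonomous unpublished manuscript*

**Summary.** We study MINRES with the block diagonal parareal preconditioner of Schaerer, Mathew and Sarkis for a linear-quadratic parabolic tracking problem. The number of coarse intervals and the number $n$ of parareal sweeps are fixed, with $n$ too small for parareal to be exact, and the time step $\tau$ tends to zero. Suppose that MINRES stops when its relative preconditioned residual is below $\varepsilon$. If $\varepsilon\ll\sqrt\tau$, the computed control approaches the optimal control. If $\sqrt\tau\ll\varepsilon\ll1$, we show that it approaches the solution of another problem, in which the auxiliary variable is pinned to zero at coarse interfaces. In $d$ space dimensions, $O(\tau^{-d/(4n+2)})$ iterations suffice to reach the true solution. For the one dimensional test problem of those authors, this exponent is sharp, and the iterates first spend a long period near the wrong control.

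## 1 Introduction

In this paper, we ask what MINRES computes when the parareal preconditioner of [10] is used with a fixed number of sweeps. The method of [10], developed further in [9], reduces an all at once discretization of a parabolic control problem to a symmetric indefinite system with leading block $EK^{-1}E^T$. Here $E$ is the evolution matrix and $K$ is a mass matrix. This block is preconditioned by replacing $E^{-1}$ with $n$ sweeps of the parareal algorithm [8]; see [4] for an inner-outer alternative. The spectral bounds of [10] are uniform when $n$ grows like $\log(1/\tau)$. For fixed $n$, the lower bound becomes negative as $\tau\to0$ and gives no information about the iteration.

There are known reasons to expect trouble. Bounds for the parareal error on the fine grid carry a factor $\sqrt{\Delta T/\tau}$, where $\Delta T$ is the coarse step [3, 10, 11]. A good preconditioner for a matrix need not give a good one for its normal equations [2, 13]. A poor preconditioner also distorts the norm in which MINRES measures its residual [12]. These results do not describe the iterates or their number.

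We show that the iterates approach an explicit spurious limit, which we call the *pinned* control, and that the threshold for the tolerance is $\sqrt\tau$. We also bound the number of iterations needed to reach each limit. For the test problem of [10] with $n=2$, MINRES is near the pinned control for $\tau^{-1/12}\ll j\le c\tau^{-1/10}$, and near the optimal control for $j\ge C\tau^{-1/10}$. To our knowledge, neither the spurious limit nor these counts have been identified before. All results are for exact arithmetic and zero initial guesses.

In § 2, we define the optimal and pinned controls. In § 3, we prove the tolerance threshold and the upper bounds on the iteration count. In § 4, we prove the lower bound for the heat equation.

## 2 The optimal control problem and the pinned problem

We consider $\dot y=Ay+Bu$ on $[0,t_f]$, written in $L^2$-orthonormal spatial coordinates, with $\|B\|\le1$. The matrix $A$ is symmetric, with orthonormal eigenvectors $q_m$ and eigenvalues $-\lambda_m\le-\lambda_*<0$. We use $\hat k$ coarse intervals of length $\Delta T=J\tau$, with $J\ge2$, and set $T_k=k\Delta T$ and $t_l=l\tau$. The number of sweeps satisfies
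$$1\le n\le\hat k-2 ;$$
for larger $n$, parareal is exact. The constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, may depend on $t_f,\hat k,n,\lambda_*$ and the regularization parameter $r>0$. They do not depend on $\tau$, the mesh size $h$, or the data.

Backward Euler, with a continuous piecewise linear state and a piecewise constant control, gives the matrices
$$(Ey)_l=y_{l-1}-(I-\tau A)y_l,\qquad N=\tau I\otimes B,\qquad G=r\tau I,\qquad K=M_\tau\otimes I,$$
where $1\le l\le\hat kJ$ and $y_0=0$. The temporal mass matrix satisfies $\frac\tau6I\le M_\tau\le\tau I$. As in the experiments of [10], there is no terminal cost.

States carry the $K$ inner product and controls the $G$ inner product. Norms, singular values and adjoints $(\cdot)^*$ refer to these, and $|\cdot|$ is the Euclidean norm. The *mode* $\lambda=\lambda_m$ consists of the states proportional to $q_m$ at all times.

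Let $S=-E^{-1}N$ be the control-to-state map. On a mode, $\mathcal L=-\tau E^{-1}$ is lower triangular with entries $\tau(1+\lambda\tau)^{-(l-l'+1)}$. Its row and column sums are at most $1/\lambda$. Hence
$$\|AS\|\le r^{-1/2},\qquad a:=1+\|S\|^2\le C. \tag{1}$$

Let $g$ be the tracking vector, with the response to any initial data subtracted, and assume $b:=S^*g\ne0$. The minimizer of $\|Su-g\|^2+\|u\|^2$ and its state are
$$\bar u=(I+S^*S)^{-1}b,\qquad \bar y=S\bar u .$$
The method of [10] computes $\bar u$ from
$$\begin{bmatrix}EK^{-1}E^T&N\\N^T&-G\end{bmatrix}\begin{bmatrix}w\\u\end{bmatrix}=\begin{bmatrix}0\\-Gb\end{bmatrix}. \tag{2}$$
In terms of $y=K^{-1}E^Tw$, these equations read $E(y-Su)=0$ and $u+S^*y=b$.

The *pinned problem* is obtained from (2) by imposing
$$w_l=0\quad\text{for }l\in\mathcal I:=\{kJ+1:\ n+1\le k\le\hat k-1\}$$
and omitting the corresponding rows. Let $V=\{z:(Ez)_l=0\text{ for }l\notin\mathcal I\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The pinned equations say that $y\perp V$, $y-Su\in V$ and $u+S^*y=b$. Thus $y=\Pi Su$, and the pinned control is
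$$u^\sharp=(I+S^*\Pi S)^{-1}b .$$
We have $(I+S^*\Pi S)(u^\sharp-\bar u)=S^*(I-\Pi)\bar y$. Testing the right side with $\bar u$ and using $\|\bar u\|\le\|b\|$ yields
$$a\|u^\sharp-\bar u\|\ \ge\ \|S^*(I-\Pi)\bar y\|\ \ge\ \|(I-\Pi)\bar y\|^2/\|b\|. \tag{3}$$
In particular, the two controls agree only if $\bar y\perp V$.

## 3 MINRES with a fixed number of parareal sweeps

In this section, we first describe the parareal error and the preconditioned matrix. We then estimate the MINRES iterates.

To approximate the solution of $Ez=\mathbf v$, parareal starts from the coarse values $Z_k^0=0$ and performs $n$ sweeps
$$Z_{k+1}^{i+1}=\mathcal F(T_{k+1},Z_k^i,\mathbf v)+(I-\Delta T A)^{-1}(Z_k^{i+1}-Z_k^i),\qquad Z^i_0=0,$$
where $\mathcal F$ is the fine propagator started at $T_k$. The output $E_n^{-1}\mathbf v$ has the values $\mathcal F(t_l,Z_k^n,\mathbf v)$ for $T_k<t_l\le T_{k+1}$. We put $X=E_n^{-1}E$.

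Both $X$ and $\Pi$ preserve modes. On the mode $\lambda$, let $\Theta z=(z_{kJ})_{k=1}^{\hat k-1}$. For $\xi\in\mathbb R^{\hat k-1}$, let $W\xi$ vanish on the first coarse interval, and set
$$(W\xi)_{kJ+i}=(1+\lambda\tau)^{-i}\xi_k,\qquad1\le i\le J .$$
Write $\phi=(1+\lambda\tau)^{-J}$ and $\beta=(1+\lambda\Delta T)^{-1}$, and let $\Sigma$ be the downward shift on $\mathbb R^{\hat k-1}$.

The initial coarse error is $\Theta z$, and each sweep multiplies it by $D=(\phi-\beta)(I-\beta\Sigma)^{-1}\Sigma$. Since $\Theta W=\phi\Sigma$, we obtain
$$X=I-R,\quad X^{-1}=I+\tilde R,\qquad R=WD^n\Theta,\quad\tilde R=W\tilde D\Theta, \tag{4}$$
where $\tilde D=D^n(I-\phi\Sigma D^n)^{-1}$.

**Lemma 1.** *On the mode $\lambda$, the range of both $R$ and $\tilde R$ is the part of $V$ in that mode, of dimension $\kappa=\hat k-1-n$. All their nonzero singular values are $\asymp s(\lambda)(1+\lambda\tau)^{-1/2}$, where*
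$$s(\lambda):=\tau^{-1/2}\lambda^{-n-1/2}.$$

*Proof.* With $t=\lambda\Delta T$ we have $\phi\le(1+t/2)^{-2}$, so
$$\frac{t^2}{(1+t)(2+t)^2}\le\beta-\phi\le\frac1t .$$
The matrices $I-\beta\Sigma$ and $I-\phi\Sigma D^n$ are unit triangular, of fixed size, with bounded entries. Their inverses are therefore bounded. Hence $D^n$ and $\tilde D$ have the range of $\Sigma^n$, and their nonzero singular values are $\asymp\lambda^{-n}$.

The columns of $W$ with $k\ge n+1$ form a basis of $V$ on the mode. Finally, $\Theta\Theta^*\asymp\tau^{-1}I$ and
$$\|W\xi\|^2\asymp\tau|W\xi|^2=\frac{1-\phi^2}{\lambda(2+\lambda\tau)}|\xi|^2 .\qquad\square$$

The preconditioner is given by $\mathcal P^{-1}=\operatorname{diag}(E_n^{-T}KE_n^{-1},G^{-1})$. Under the substitution $w=E_n^{-T}Kv$, preconditioned MINRES for (2) becomes ordinary MINRES for the self-adjoint system
$$\mathcal Mx=f,\qquad\mathcal M=\begin{bmatrix}XX^*&-XS\\-S^*X^*&-I\end{bmatrix},\quad x=\begin{bmatrix}v\\u\end{bmatrix},\quad f=\begin{bmatrix}0\\-b\end{bmatrix}.$$
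We denote the iterates by $x_j=(v_j,u_j)$ and set
$$y_j=X^*v_j=K^{-1}E^Tw_j,\qquad\mathbf r_j=f-\mathcal Mx_j,\qquad\varepsilon_j=\|\mathbf r_j\|/\|b\| .$$
Thus $\varepsilon_j$ is the relative residual of (2) in the $\mathcal P^{-1}$ norm, which MINRES minimizes and updates by its recurrences.

Let $\nu$ be the spectral measure of $\mathcal M$ for the vector $f$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. Then
$$\|\mathbf r_j\|=\|p_j\|_\nu,\qquad\|x_j\|=\|(1-p_j)/\mu\|_\nu, \tag{5}$$
where $p_j$ minimizes $\|p\|_\nu$ over polynomials of degree at most $j$ with $p(0)=1$.

**Lemma 2.** *The negative eigenvalues of $\mathcal M$ lie in $[-a,-1]$. If $\sigma_i$ are the ordered singular values of $X$, the $i$-th positive eigenvalue lies in $[\sigma_i^2,a\sigma_i^2]$. Moreover,*
$$M:=\int|\mu|^{-1}d\nu\le2\|b\|^2 .$$

*Proof.* An eigenvector $(v,u)$ for $\mu<0$ has $u\neq0$ and
$$-(1+\mu)u=S^*X^*(XX^*-\mu)^{-1}XSu .$$
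The first claim follows from $0\le X^*(XX^*-\mu)^{-1}X\le I$.

For $\mu>0$, the Schur complement of the lower right block of $\mathcal M-\mu$ is $X(I+(1+\mu)^{-1}SS^*)X^*-\mu$. It lies between $XX^*-\mu$ and $aXX^*-\mu$, so the law of inertia gives the second claim.

Finally, $\int\mu^{-1}d\nu=-(b,\bar u)\le0$. The positive axis thus contributes no more to $M$ than the negative axis, which contributes at most $\|b\|^2$. $\square$

The next lemma limits the growth of the iterates while the residual is large. Estimates of this kind underlie the regularization theory of Krylov methods; see [6] for the work of Nemirovskii and its extensions. The comparison of polynomials of the first and second kind in our proof is a form of the Jitomirskaya–Last inequality [7].

**Lemma 3.** *For $j\ge1$, we have $\|x_j\|\,\|\mathbf r_{j-1}\|\le12M\le24\|b\|^2$.*

*Proof.* We may assume $\mathbf r_{j-1}\ne0$. Then $\nu$ has at least $j$ atoms, all nonzero, so $p_j$ is unique and depends continuously on the moments of $\nu$. By adding a small multiple of Lebesgue measure on $[1,2]$ and passing to the limit, we may assume that $\nu$ has infinite support.

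Let $\pi_i$ be the orthonormal polynomials, and define
$$\partial p=\frac{p-p(0)}\mu,\qquad\gamma_i=\int\partial\pi_i\,d\nu,\qquad P_j^2=\sum_{i\le j}\pi_i(0)^2,\qquad\Gamma_j^2=\sum_{i\le j}\gamma_i^2 .$$
On polynomials of degree at most $j$, the functionals $p\mapsto p(0)$ and $p\mapsto\int\partial p\,d\nu$ have norms $P_j$ and $\Gamma_j$. In particular, $\|\mathbf r_j\|=1/P_j$. Let $\delta_j$ be the norm of $\partial$ on this space.

For $i<l$, writing $\pi_i=\pi_i(0)+\mu\,\partial\pi_i$ gives
$$\int(\partial\pi_l)\pi_i\,d\nu=\pi_i(0)\gamma_l-\gamma_i\pi_l(0),$$
while the integral vanishes for $i\ge l$. Estimating the Frobenius norm by Lagrange's identity and by the triangle inequality, respectively, we find
$$\delta_j\le P_j\Gamma_j,\qquad\delta_j\le P_{j-1}\Gamma_j+\Gamma_{j-1}P_j .$$

Let $p$ have degree at most $j$ and $\|p\|_\nu=1$. Splitting the integral at $|\mu|=\eta$ gives
$$\Big|\int\partial p\,d\nu\Big|\le\delta_j\sqrt{\eta M}+\sqrt{M/\eta}+P_jM .$$
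With $\eta=1/\delta_j$, this yields $\Gamma_j\le2\sqrt{MP_j\Gamma_j}+MP_j$. Hence $\Gamma_j\le6MP_j$ for all $j\ge1$, and $\Gamma_0=0$. Therefore
$$\|x_j\|=\|\partial p_j\|_\nu\le\delta_j/P_j\le12MP_{j-1}.\qquad\square$$

We can now identify the control that MINRES returns.

**Theorem 1.** *Let $\alpha=2/(2n+1)$. For every $j\ge1$ with $\varepsilon_{j-1}>0$,*
$$\|u_j-\bar u\|+\|y_j-\bar y\|\le C\,\frac{\varepsilon_j}{\sqrt\tau}\,\|b\|, \tag{6}$$
$$\|u_j-u^\sharp\|\le C\Big(\varepsilon_j+\Big(\frac{\sqrt\tau}{\varepsilon_{j-1}}\Big)^{\alpha}\Big)\|b\|. \tag{7}$$
*In particular, let $j$ be the first index with $\varepsilon_j\le\varepsilon<1$. Uniformly in $h$ and the data:*

- *if $\varepsilon/\sqrt\tau\to0$, then $\|u_j-\bar u\|/\|b\|\to0$;*
- *if $\varepsilon\to0$ and $\varepsilon/\sqrt\tau\to\infty$, then $\|u_j-u^\sharp\|/\|b\|\to0$.*

*Proof.* Normalize $\|b\|=1$, and write $\mathbf r_j=(\rho_1,\rho_2)$. The residual equations are
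$$Su_j-y_j=X^{-1}\rho_1,\qquad u_j+S^*y_j=b+\rho_2. \tag{8}$$
Thus $(I+S^*S)(u_j-\bar u)=\rho_2+S^*X^{-1}\rho_1$. Lemma 1 gives $\|X^{-1}\|\le C\tau^{-1/2}$, and (6) follows.

The range of $\tilde R$ is $V$, so $\Pi X^{-1}=\Pi$. Applying $\Pi$ to the first equation of (8) therefore removes the large factor, and we obtain
$$(I+S^*\Pi S)(u_j-u^\sharp)=\rho_2+S^*\Pi\rho_1-S^*(I-\Pi)y_j. \tag{9}$$

It remains to bound the last term. By (8) and Lemma 3,
$$\|y_j\|^2+\|u_j\|^2=(b+\rho_2,u_j)-(v_j,\rho_1)\le2\|u_j\|+24,$$
so $\|y_j\|\le5$. Also $\tilde R^*y_j=v_j-y_j$. On a mode with $\lambda\tau\le1$, Lemma 1 then gives
$$s(\lambda)\|(I-\Pi)y_j\|\le C\|v_j-y_j\| .$$
On the other modes, $s(\lambda)\le C$. Summing over all modes, we get
$$\|(-A)^{-n-1/2}(I-\Pi)y_j\|\le C\sqrt\tau\,(1+\|x_j\|).$$
By (1) and Hölder's inequality,
$$\|S^*z\|\le C\|A^{-1}z\|\le C\|z\|^{1-\alpha}\|(-A)^{-n-1/2}z\|^\alpha .$$
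Consequently,
$$\|S^*(I-\Pi)y_j\|\le C\big(\sqrt\tau\,(1+\|x_j\|)\big)^\alpha. \tag{10}$$
Lemma 3 gives $\|x_j\|\le24/\varepsilon_{j-1}$, and (7) follows from (9). $\square$

*Remark 1.* The definition of $u^\sharp$ does not involve the parareal convergence factor. An additional sweep lowers the values of $\tau$ at which (7) becomes informative, but its only effect on the limit is to release one pinned interface.

To count iterations, we assume the Weyl bound
$$\#\{m:\lambda_m\le\Lambda\}\le C_0\Lambda^{d/2}\quad\text{for all }\Lambda>0, \tag{11}$$
and allow constants to depend on $C_0$ and $d$. By the min-max principle, (11) holds uniformly for conforming discretizations of the Dirichlet Laplacian on a bounded domain in $\mathbb R^d$. We set
$$j_0=\tau^{-d/(4n+2d+2)},\qquad j_1=\tau^{-d/(4n+2)} .$$

For an integer $L\ge2$, we shall use the Fejér polynomial
$$\Phi_L(\xi)=\prod_{i=1}^{L-1}\Big(1-\frac{\xi}{\sin^2(i\pi/L)}\Big),\qquad\Phi_L(\sin^2t)=\Big(\frac{\sin Lt}{L\sin t}\Big)^2 .$$
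Its roots are at least $4/L^2$, and their reciprocals sum to $(L^2-1)/3$. On $[0,1]$ it satisfies $0\le\Phi_L(\xi)\le\min\{1,(L^2\xi)^{-1}\}$. Outlying eigenvalues will be removed by linear factors, as in [1].

**Theorem 2.** *Assume (11) with $d\ge0$. Then, for $j\ge1$,*
$$\varepsilon_j\le C(j_0/j)^{1/4}. \tag{12}$$
*If $d>0$, then also*
$$\|u_j-\bar u\|+\|y_j-\bar y\|\le e^{Cj_1-cj}\|b\|. \tag{13}$$

*Proof.* Normalize $\|b\|=1$. On each mode, at most $2\kappa$ singular values of $X$ differ from 1, and $\|X^{\pm1}\|\le1+Cs(\lambda)$. Hence (11) implies
$$\#\{i:\sigma_i\notin[1/t,t]\}\le Cj_1t^{-d/(2n+1)},\qquad t\ge2. \tag{14}$$

Choose $L\asymp j_0$ with $L^2\ge4a$. By (14) and Lemma 2, at most $CL$ eigenvalues $\mu_i$ exceed $L^2$. The polynomial $\chi(\mu)=1-\Phi_L(\mu/L^2)$ satisfies
$$c\min\{1,|\mu|\}\le|\chi(\mu)|\le e^{a/3}\quad\text{on }[-a,L^2].$$
This follows from the product formula to the left of the first root of $\Phi_L$, and from $\Phi_L\le1/4$ to its right. For $l\ge1$, put
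$$p(\mu)=\big(1-e^{-2a/3}\chi(\mu)^2\big)^l\prod_{\mu_i>L^2}(1-\mu/\mu_i).$$
Its degree is at most $Clj_0$, and the last product is bounded on $[-a,L^2]$. Since $M\le2$,
$$\|p\|_\nu^2\le C\int e^{-cl\min\{1,\mu^2\}}d\nu\le C\big(e^{-cl}+l^{-1/2}M\big)\le Cl^{-1/2}.$$
Together with $\varepsilon_j\le1$, this proves (12).

Next, consider the positive eigenvalues outside $[1/4,4a]$. There are at most $Cj_1$ of them. For $d>0$, integrating (14) against $dt/t$ shows that those below $1/4$ satisfy $\sum\log(1/\mu_i)\le Cj_1$. The product of the factors $1-\mu/\mu_i$ over all these eigenvalues is thus bounded by $e^{Cj_1}$ for $|\mu|\le4a$.

The remaining spectrum lies in $1/4\le|\mu|\le4a$. Multiplying by a power of $1-\mu^2/(4a)^2$ gives $\varepsilon_j\le e^{Cj_1-cj}$. Now (6) gives (13), since $\tau^{-1/2}\le e^{Cj_1}$. $\square$

*Remark 2.* On a fixed spatial mesh, (11) holds with $d=0$. By (12), MINRES then meets any fixed tolerance $\varepsilon$ in a number of iterations bounded independently of $\tau$. Yet by (7), the control it returns as $\tau\to0$ lies within $C\varepsilon\|b\|$ of the pinned control. A bounded iteration count is therefore not evidence of correct convergence.

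## 4 The one dimensional heat equation

We now take the test problem of [10]:
$$y_t-y_{xx}=u,\qquad0<x<1,\quad0<t\le1,$$
with zero boundary and initial data, tracking function $y_*=x(1-x)e^{-x}$, and any fixed $r>0$. The spatial mesh is uniform, with piecewise linear states and piecewise constant controls, and $g$ consists of the nodal values of $y_*$. Here
$$j_0=\tau^{-1/(4n+4)},\qquad j_1=\tau^{-1/(4n+2)} .$$
We assume that $h\le1/j_1$ and that $\tau$ is sufficiently small.

The vectors $q_m$ are the normalized discrete sines. With $\theta=m\pi h$,
$$\lambda_m=\frac6{h^2}\,\frac{1-\cos\theta}{2+\cos\theta},\qquad BB^Tq_m=\omega_mq_m,\quad\omega_m=\frac{3(1+\cos\theta)}{4+2\cos\theta}.$$
Thus $\mathcal M$ splits into modes, apart from $\ker B$, where $f$ has no component.

Write $g=\sum g_m\mathbf 1\otimes q_m$. Since $y_*''(0)=-4$ and $y_*''(1)=0$, the sine coefficients of $y_*$ are $8(m\pi)^{-3}+O(m^{-5})$. Aliasing changes them by $O(h^3)$. We work in the range
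$$m_0\le m\le c_1j_1, \tag{15}$$
with $m_0$ a large constant and $c_1$ a small one. In this range,
$$\lambda_m\asymp m^2,\qquad0<\lambda_{m+1}-\lambda_m\le Cm,\qquad\omega_m\asymp1,\qquad g_m\asymp m^{-3}.$$
Moreover, $s(\lambda_m)\asymp(j_1/m)^{2n+1}$ exceeds any prescribed constant. In particular, $\tau\le\lambda_m^{-3}$.

The next lemma shows that $\mathcal M$ has many closely spaced small eigenvalues, and that the data excite them.

**Lemma 4.** *For each $m$ in (15), $\mathcal M$ has an eigenvalue $\mu_m\in(0,1)$ such that*
$$\mu_m\asymp\tau\lambda_m^{2n+1},\qquad\nu(\{\mu_m\})\ge c\tau(\tau/\mu_m)^{5/3}.$$
*For consecutive indices, $|\sqrt{\mu_{m+1}}-\sqrt{\mu_m}|\le C/j_1$.*

*Proof.* We restrict all operators, vectors and the measure $\nu$ to the mode $\lambda=\lambda_m$, and write $s=s(\lambda)$.

*Location.* The columns of $W$ have bounded variation, so replacing $M_\tau$ by $\tau I$ changes $W^*W$ by $O(\tau)$. Since $\phi=O(\lambda^{-2})$, we have $W^*W=(2\lambda)^{-1}(I+O(\lambda^{-1}))$.

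The inverse of the doubly infinite mass matrix has entries $\sqrt3\,\tau^{-1}(\sqrt3-2)^{|l-l'|}$. The interior coarse nodes are at least $J$ steps from each other and from the endpoints. Hence $\Theta\Theta^*=\sqrt3\,\tau^{-1}(I+O(\tau))$. Since also $\Theta W=\phi\Sigma$, the operator
$$U=\big[\sqrt{2\lambda}\,W,\ \ 3^{-1/4}\sqrt\tau\,\Theta^*\big]$$
satisfies $U^*U=I+O(\lambda^{-1})$. By (4),
$$(X^{-1})^*-X=R+\tilde R^*=\frac{3^{1/4}}{\sqrt{2\lambda\tau}}\;U\begin{bmatrix}0&D^n\\\tilde D^T&0\end{bmatrix}U^* .$$
Both $D^n$ and $\tilde D$ have rank $\kappa$ and equal $(-\lambda\Delta T)^{-n}(\Sigma^n+O(\lambda^{-1}))$. The displayed operator thus has exactly $2\kappa$ nonzero singular values. Each equals $c_*s(1+O(\lambda^{-1}))$, where $c_*=3^{1/4}2^{-1/2}\Delta T^{-n}$.

These singular values are the nonzero numbers $|\sigma_i^{-1}-\sigma_i|$. Since $X$ is the identity on a subspace of codimension $\kappa$, at most $\kappa$ of the $\sigma_i$ lie on either side of 1. Exactly $\kappa$ are therefore below 1.

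Let $\Psi:[0,\infty)\to[0,1)$ be the inverse of $t\mapsto t/(1-t^2)$, which is 1-Lipschitz. Apply Lemma 2 to the mode, on which $\|S\|\le C/\lambda$. It gives $\kappa$ eigenvalues in $(0,1)$, each with
$$\sqrt\mu=\Psi\big((c_*s)^{-1}\big)+O\big((s\lambda)^{-1}\big),$$
and all other eigenvalues have modulus at least 1. In particular, $\mu\asymp s^{-2}$. The error term, and the change of $1/s$ between consecutive modes, are at most $C\sqrt\tau\,m^{2n}\le C/j_1$. The claims on size and spacing thus hold for any choice of $\mu_m$ among these $\kappa$ eigenvalues.

*Mass.* Put $\gamma=g_m\lambda^{-2}\asymp\lambda^{-7/2}$ and
$$\psi=Sb=g_m\omega_mr^{-1}\mathcal L\mathcal L^T(M_\tau\mathbf 1/\tau).$$
The entries of $M_\tau\mathbf 1/\tau$ lie in $[1/2,1]$. Summing the geometric entries of $\mathcal L$ gives $0\le\psi_l\le C\gamma$ for all $l$, and $\psi_l\ge c\gamma$ for $\Delta T\le t_l\le1-\Delta T/2$.

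The last column of $W$ is nonnegative, lies in $V$, and has norm $\asymp\lambda^{-1/2}$. Its inner product with $\psi$ is at least $c\gamma/\lambda$. Hence $\|(I-\Pi)\psi\|\ge c\gamma\lambda^{-1/2}$. Using Lemma 1, $|\Theta\psi|\le C\gamma$, and $\bar y=(I+SS^*)^{-1}\psi$, we obtain
$$\|\tilde R^*\psi\|\ge cs\gamma\lambda^{-1/2},\qquad\|R\psi\|+\|\tilde R\psi\|\le C\gamma\lambda^{-3/2},\qquad\|\bar y-\psi\|\le C\gamma\lambda^{-2}.$$

Now $(\mathcal M^{-1}+I)f=((X^{-1})^*\bar y,\ \bar u-b)$ and $(\mathcal M+I)f=(X\psi,0)$. Subtracting the squared norms gives
$$\begin{aligned}
\int(1+\mu)^2(\mu^{-2}-1)\,d\nu&\ge\|(X^{-1})^*\bar y\|^2-\|X\psi\|^2\\
&\ge\|\tilde R^*\psi\|^2+2(\tilde R\psi+R\psi,\psi)-\|R\psi\|^2-Cs^2\gamma^2\lambda^{-2}\\
&\ge cs^2\gamma^2/\lambda,
\end{aligned}$$
provided $m_0$ is large. The integrand is nonpositive for $|\mu|\ge1$ and at most $4\mu^{-2}$ on $(0,1)$. One of the $\kappa$ small eigenvalues, which we call $\mu_m$, therefore has mass at least
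$$c\mu_m^2s^2\gamma^2/\lambda\ \ge\ c\mu_m\lambda^{-8}\ \ge\ c\tau\lambda^{-5}\ \ge\ c\tau(\tau/\mu_m)^{5/3}.$$
The last two steps use $\mu_m\ge c\tau\lambda^3$. $\square$

**Theorem 3.** *For the test problem, let $h\le\tau^{1/(4n+2)}$ and let $\tau$ be sufficiently small. Then $\|b\|\asymp1$ and $\|u^\sharp-\bar u\|\ge c$. Moreover, for all $1\le j\le cj_1$,*
$$\|y_j-\bar y\|\ge c,\qquad\|u_j-u^\sharp\|\le C\big((j_0/j)^{1/4}+\tau^{\alpha/27}\big). \tag{16}$$
*Consequently, the number of iterations needed to bring $\|u_j-\bar u\|+\|y_j-\bar y\|$ below any sufficiently small fixed level is $\asymp\tau^{-1/(4n+2)}$ as $\tau\to0$.*

*Proof.* On the first mode, the kernel of $SS^*$ converges in $L^2$ to its continuous counterpart as $\tau,h\to0$, and $g_1$ tends to a number $\bar g>0$. The first component of $\bar y=(I+SS^*)^{-1}SS^*g$ therefore converges in $L^2(0,1)$ to the solution of
$$-r\eta''+(1+r\pi^4)\eta=\bar g,\qquad\eta(0)=0,\quad\eta'(1)+\pi^2\eta(1)=0 .$$
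By the maximum principle, $\eta>0$ on $(0,1]$. Testing with the last column of $W$ gives $\|(I-\Pi)\bar y\|\ge c$. It follows that $\|b\|\asymp1$, and (3) yields
$$\|u^\sharp-\bar u\|\ge c,\qquad\|S^*(I-\Pi)\bar y\|\ge c. \tag{17}$$

We next bound the residual polynomial near zero by its values at the $\mu_m$, using a weighted form of the sampling argument of [5]. Let $\mu_*=\max\mu_m\asymp1$ and $\xi_m=\mu_m/\mu_*$. By Lemma 4, every point of $[0,1]$ is within $C/j_1$ of some $\sqrt{\xi_m}$. Choose $L=\lfloor c_2j_1\rfloor$, with $c_2\le1$ so small that this distance is at most $1/(80L)$. For $j\le L$, define
$$Q_0(\xi)=p_j(\mu_*\xi)\Phi_L(\xi),\qquad Q(\xi)=Q_0(\xi)(1-\xi)^{6L},\qquad\|Q\|_\infty=\max_{[0,1]}|Q|\ge1 .$$

The degree of $Q_0$ is at most $2L$. By the extremal growth of Chebyshev polynomials,
$$\max_{[0,1]}|Q_0|\le36^L\max_{[0,1/2]}|Q_0|\le36^L64^L\|Q\|_\infty .$$
Hence $|Q|\le(9/16)^L\|Q\|_\infty$ on $[3/4,1]$, and $|Q|$ attains its maximum in $[0,3/4]$.

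The polynomial $Q(t^2)$ has degree at most $16L$. By Bernstein's inequality, its derivative is bounded by $40L\|Q\|_\infty$ for $|t|\le0.9$. Therefore $\|Q\|_\infty\le2\max_m|Q(\xi_m)|$.

Put $\varrho=\|\mathbf r_j\|/\sqrt\tau$ and $\zeta=L^2\tau\le\tau^{2/3}$. By (5) and Lemma 4, $|p_j(\mu_m)|\le C\varrho(\mu_m/\tau)^{5/6}$. Since $\Phi_L(\xi)\le(L^2\xi)^{-5/6}$, we obtain
$$\|Q\|_\infty\le C\varrho\,\zeta^{-5/6}.$$

Markov's inequality gives $|Q(\xi)-1|\le128L^2\|Q\|_\infty\xi$. For $0\le\xi\le1/(14L^2)$, the factor $\Phi_L(\xi)(1-\xi)^{6L}$ lies between $1-7L^2\xi$ and 1. Thus, with $H=CL^2\|Q\|_\infty$ and $C$ large,
$$|1-p_j(\mu)|\le H\mu\quad\text{for }0\le\mu\le1/H,\qquad\tau H\le C\varrho\,\zeta^{1/6}.$$
There is no spectrum in $[-1/H,0]$. Splitting (5) at $|\mu|=1/H$ gives $\|x_j\|\le2\sqrt{MH}+H\|\mathbf r_j\|$. Combining this with Lemma 3, we find
$$\sqrt\tau\,\|x_j\|\le C\min\big\{\varrho^{1/2}\zeta^{1/12}+\varrho^2\zeta^{1/6},\ \varrho^{-1}\big\}\le C\zeta^{1/18}\le C\tau^{1/27}.$$
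Here we use the first entry of the minimum when $\varrho\le\zeta^{-1/18}$, and the second otherwise.

Now (10) gives $\|S^*(I-\Pi)y_j\|\le C\tau^{\alpha/27}$. Comparison with (17) proves the first estimate in (16), and (9) with (12) proves the second. The final assertion follows from (13) and (16). $\square$

*Remark 3.* The pinned control can be much worse than the zero control. Indeed,
$$(g,Su^\sharp)=\max_{u\ne0}\frac{(g,Su)^2}{\|u\|^2+\|\Pi Su\|^2}.$$
Choose a smooth $\eta$ with $\eta(0)=0$, within a small distance $\delta$ in $L^2(0,1)$ of $\mathbf 1_{t>T_{\hat k-1}}e^{-\pi^2(t-T_{\hat k-1})}$. Let $u$ be the control of least norm for which $Su$ interpolates $\eta q_1$. As $\tau,h\to0$, the quotient has lower limit at least $c/(rC_\delta+\delta^2)$, where $c$ is independent of $r$ and $\delta$, and $C_\delta$ is independent of $r$. Hence
$$\lim_{r\to0}\ \liminf_{\tau,h\to0}\|Su^\sharp\|=\infty,$$
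whereas $\|\bar y\|\le\|g\|$.

*Remark 4.* These results are asymptotic and do not call the computations of [10] into question. Those use $\varepsilon=10^{-6}$ and $\tau\ge1/1600$, so that $\varepsilon\ll\sqrt\tau$. We make no claim about the limit $\hat k\to\infty$ with $\Delta T/\tau$ fixed. The tolerance threshold concerns the preconditioned residual, while Theorem 3 does not depend on the stopping rule. We have not shown that the exponent in $j_0$ is optimal, nor that the exponent in $j_1$ is optimal for $d\ge2$.

## References

1. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.
2. D. Braess and P. Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA J. Numer. Anal.*, 6:393–404, 1986.
3. V. Dobrev, T. Kolev, N. A. Petersson, and J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.*, 39:S501–S527, 2017.
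4. X. Du, M. Sarkis, C. E. Schaerer, and D. B. Szyld. Inexact and truncated parareal-in-time Krylov subspace methods for parabolic optimal control problems. *Electron. Trans. Numer. Anal.*, 40:36–57, 2013.
5. H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, 86:41–44, 1964.
6. M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow, 1995.
7. S. Jitomirskaya and Y. Last. Power-law subordinacy and singular spectra I. Half-line operators. *Acta Math.*, 183:171–189, 1999.
8. J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps «pararéel». *C. R. Acad. Sci. Paris Sér. I Math.*, 332:661–668, 2001.
9. T. Mathew, M. Sarkis, and C. E. Schaerer. Analysis of block parareal preconditioners for parabolic optimal control problems. *SIAM J. Sci. Comput.*, 32:1180–1200, 2010.
10. C. E. Schaerer, T. Mathew, and M. Sarkis. Block diagonal parareal preconditioner for parabolic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XVII*, pages 409–416. Springer, 2008.
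11. B. S. Southworth. Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time. *SIAM J. Matrix Anal. Appl.*, 40:564–608, 2019.
12. A. J. Wathen. Preconditioning and convergence in the right norm. *Int. J. Comput. Math.*, 84:1199–1209, 2007.
13. A. J. Wathen. Some comments on preconditioning for normal equations and least squares. *SIAM Rev.*, 64:640–649, 2022.
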